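# StripQuant: Exactly Unbiased Attention from an Entropy-Coded KV Cache

Claude

*Autonomous unpublished manuscript*

## Abstract

Dither makes the logits of a quantized key–value (KV) cache unbiased. Attention itself stays biased, because softmax is nonlinear. We determine what it costs to remove this bias. StripQuant draws each key's step size from a Brownian motion stopped at the edge of a strip, and evaluates softmax at complex logits. The result is a probability vector whose mean is exactly the full-precision attention, at every context length. At high resolution its rate is optimal even among biased quantizers.

Variable length is essential. In head dimension $d$, with logits of typical size $\beta$ and maximal size $L=\beta\sqrt d$, the least bias of a fixed-length code with $b$ bits per element and bounded error is $\exp(-(\pi^2+o(1))4^b/\beta^2)$ in high dimension. Zero bias has a sharp threshold at $\log_2(L/\pi)$ bits per element. Above it the error can vanish uniformly in the context length, and below it the error is exponential in $d$. A complex dither also lets a whole transformer generate text with exactly its full-precision law from a quantized prefix.

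## 1 Introduction

A model uses its cached keys only through softmax, yet the unbiasedness guarantees of KV quantizers stop at the logits. We ask for a quantizer that (i) encodes each key separately, without calibration, (ii) reproduces the attention weights exactly in expectation, and (iii) has a rate and an error that are independent of the context length.

**The obstacle.** HybridQuant-G (Anonymous, 2027) meets (i) and (iii) with a dithered, entropy-coded $E_8$ lattice. Its attention output concentrates around its own mean, and the distance from that mean to the true output is only bounded. This bias is already present with two tokens. If each logit has independent noise of variance $\tau^2$, the weight $\sigma(x)=1/(1+e^{-x})$ acquires a bias of about $\tau^2\sigma''(x)$. Making each exponentiated logit unbiased does not help, since the common correction cancels in the ratio.

**Analyticity removes the bias.** A holomorphic function of planar Brownian motion is a local martingale. We make the logit error the real part of such a motion, and let the decoder add the imaginary part. Softmax has poles, so the motion must be stopped before it reaches them. An early stop means a finer step and a longer codeword. Early stops are rare, and an entropy code pays almost nothing for them.

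**What entropy coding buys.** For squared error, variable-length coding saves a bounded fraction of a bit per element. For unbiased attention we show that it saves $\frac12\log_2 d-O(1)$ bits per element over every fixed-length code.

**Contributions.**

- **Method** (Section 3): a quantizer that meets (i)–(iii), with a linear-time version.
- **Theory** (Section 4): its optimality, and matching upper and lower bounds for fixed-length codes.
- **Lossless generation** (Section 4): exact sampling through all layers of a transformer.

Table 1: The claims and their scope. All are proved.

| Claim | Evidence | Scope |
|---|---|---|
| Zero bias, error independent of context length | Theorem 4.1(a–c) | every $d$, bounded queries |
| Zero bias costs no rate | Theorem 4.1(d) | high resolution, large $d$ |
| Least bias of a fixed-length code | Theorem 4.2 | $d\to\infty$, then $b\to\infty$ |
| Threshold $\log_2(L/\pi)$ for zero bias | Theorem 4.3 | $d,L\to\infty$ |
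| Exact law of generated text | Theorem 4.4 | analytic activations |

## 2 Related work

**KV-cache quantization.** QJL and TurboQuant (Zandieh et al., 2025; 2026) estimate inner products without bias. HyperQuant (Domb et al., 2026) and HybridQuant-G do so with subtractive dither (Zamir & Feder, 1992). Tuncer et al. (2026) show that quantization noise inflates the weight of cached keys, and correct for it. Song et al. (2026) correct exponentiated scores by their variance, and note that unbiasedness is only approximate after normalization. We know of no earlier KV quantizer with unbiased normalized attention, and of no lower bound for that task.

**Debiasing.** Adding imaginary Gaussian noise to cancel real Gaussian noise is due to Stefanski (1989). It works for entire functions, and he showed that the poles of the logistic function rule out an unbiased estimator. We avoid that obstruction by letting the imaginary noise determine the real variance. Randomizing precision to remove bias is also the idea behind Rhee & Glynn (2015). Applied directly, their method would occasionally refine the whole cache at once. Ours refines tokens independently.

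**Channel simulation.** We obtain exactly Gaussian errors from Li & El Gamal (2018), or from dither with a random step (Agustsson & Theis, 2020; Hegazy & Li, 2022). A gap between expected and worst-case communication also appears in the exact simulation of quantum correlations (Massar et al., 2001).

## 3 Method

Scale the keys so that $\|k_t\|\le1$, and absorb the temperature into the query, with $\|q\|\le L$. Then $\beta=L/\sqrt d$ is the root-mean-square logit of a unit key against a random query of norm $L$. Write $\ell_t=\langle q,k_t\rangle$ and $a=\mathrm{softmax}(\ell_1,\dots,\ell_T)$.

A *quantizer* has an independent seed at each position, known to the encoder and the decoder. The encoder maps a key and its seed to a word of a prefix-free code, which may depend on the seed. The decoder maps $q$, the words and the seeds to $\hat a\in\mathbb R^T$. The quantizer has *rate* $b$ if the expected word length is at most $bd$ for every key. It has *fixed length* $b$ if each encoder has at most $2^{bd}$ words for each seed. Define
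$$\mathrm{bias}=\sup\|\mathbb E\hat a-a\|_1,\qquad \mathrm{err}=\sup\sum_t\big(\mathbb E(\hat a_t-a_t)^2\big)^{1/2},$$
with suprema over all $T$, keys and queries.

StripQuant has one parameter, the logit noise $\tau\in(0,1]$.

**Seed: stop at the edge of the strip.** Run a real Brownian motion $B$ until time $\tau^2$ or until $|B|=\pi/4$, whichever comes first. Let $S$ be the stopping time and $\eta=B_S$. Position $t$ has its own copy $(S_t,\eta_t)$.

**Encoding: Gaussian error with a random variance.** Store a word that decodes to
$$\hat k_t=k_t+\sqrt{S_t}\,Z_t/L,\tag{1}$$
where $Z_t\sim N(0,I_d)$ is independent of $(S_t,\eta_t)$.

**Decoding: one complex softmax.** Output
$$\hat a=\operatorname{Re}\,\mathrm{softmax}(z),\qquad z_t=\langle q,\hat k_t\rangle+i\eta_t\|q\|/L.\tag{2}$$

### 3.1 Two encoders

The *vector encoder* realizes (1) by channel simulation, in time exponential in $d$.

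The *scalar encoder* rounds each coordinate with subtractive dither and step $2\chi\sqrt{S_t}/L$. Here $\chi$ is the norm of a standard Gaussian vector in $\mathbb R^3$, drawn afresh from the seed for each coordinate. A uniform point of $[-\chi,\chi]$ is standard normal, so (1) holds exactly. The rounded vector is entropy-coded with a Gaussian model.

## 4 Theory

We ask what exactness costs with variable length, what fixed length can achieve, and whether exactness can survive the rest of the network. Proofs are in Appendices A to D. The letter $C$ denotes absolute constants.

For values $v_t$, let $\bar v=\sum_ta_tv_t$ be the attention output, and put
$$\Sigma^2=\sum_ta_t^2\|v_t-\bar v\|^2 .$$
To first order, independent logit noise of variance $\tau^2$ causes a squared output error of $\tau^2\Sigma^2$.

**Theorem 4.1 (Exact attention at the optimal rate).** *For all $d$, $T$, keys, values and queries, StripQuant satisfies (a)–(c).*

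*(a) The vector $\hat a$ is a probability vector, and $\mathbb E\hat a=a$.*

*(b) $\mathbb E\|\sum_t\hat a_tv_t-\bar v\|^2\le(1+C\tau)\,\tau^2\Sigma^2$.*

*(c) Let*
$$b_0=\tfrac12\log_2(1+\beta^2/\tau^2)+5\tau^2e^{-\pi^2/(32\tau^2)}.$$
*The rate is at most $b_0+C\log(2+db_0)/d$ with the vector encoder, and at most $b_0+0.53+1/d$ with the scalar encoder.*

*(d) Let $\tau\le1/4$. Any quantizer, biased or not, whose mean squared output error is always at most $\tau^2\Sigma^2$ has rate at least $\log_2(\beta/\tau)-O_\beta(\tau)-O(\log(2d)/d)$.*

The second term of $b_0$ is the price of stopping. At $\tau=1/4$ it is below $0.003$ bits. The output stays unbiased if the values also pass through an unbiased quantizer with independent seeds.

**Theorem 4.2 (Fixed length leaves a bias floor).** *Fix $\beta>0$. Let $\gamma_d(b)$ be the infimum of the bias over quantizers of fixed length $b$ with $\mathrm{err}\le1$. Then $\liminf_d\gamma_d(b)>0$ for every $b$. As $b\to\infty$, both $\liminf_d\gamma_d(b)$ and $\limsup_d\gamma_d(b)$ equal*
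$$\exp\big(-(\pi^2+o(1))\,4^b/\beta^2\big).$$

**Theorem 4.3 (The threshold for zero bias).** *Let $d,L\to\infty$ with $\log L=o(d)$, and fix $\delta>0$.*

*(a) Every unbiased quantizer of fixed length $b\le\log_2(L/\pi)-\delta$ has $\mathrm{err}\ge2^{(\delta-o(1))d}$, already for $T=2$.*

*(b) There are unbiased quantizers of fixed length $\log_2(L/\pi)+\delta$ with $\mathrm{err}\to0$.*

**What this means for the design.** At fixed $\beta$, exact attention takes $O(1)$ bits per element with variable length and $\frac12\log_2d+O(1)$ with fixed length. The constant $\pi$ is the distance from the real axis to the poles of $\sigma$.

If the seeds of different positions may be dependent, the floor stays positive and the threshold falls by at most one bit. The lower bounds use only unit keys, on which a lattice quantizer with a fixed relative step emits $2^{O(d)}$ points. Hence, in high dimension, no decoder can debias HybridQuant-G with bounded error. The encoder has to change.

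For the last result, an *analytic transformer* has a finite vocabulary and finitely many layers, followed by a softmax over the vocabulary. Its layers consist of causal softmax attention, rotary embeddings, and real-analytic maps that are applied identically at each position. Linear maps, SiLU, GELU and normalization with a positive stabilizer all qualify.

**Theorem 4.4 (Lossless generation).** *For every analytic transformer there is a constant $C_0$ with the following property. For every $N$, the cache of any prefix can be quantized, independently entry by entry, at $\log_2N+C_0$ expected bits per entry. After any further prompt, the decoder can sample $N$ tokens with exactly their full-precision joint law. The constant does not depend on the length of the prefix or of the prompt.*

## 5 Limitations and conclusion

**Limitations.** We assume exact arithmetic and report no experiments. Theorems 4.1 to 4.3 need a bound on the query norm and a query that is independent of the seeds. Variable-length rates are expectations. The floor in Theorem 4.2 is very small at high rate, so the separation concerns exact or nearly exact attention. In Theorem 4.4 only the prefix is quantized, and $C_0$ comes from worst-case Lipschitz constants, so it may be large.

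**Conclusion.** The bias of quantized attention can be removed exactly, at any context length and at asymptotically no cost in rate or error. Doing so requires occasional long codewords. Without them the price is $\log_2(L/\pi)$ bits per element, enough to approximate the logit of every possible query at once.

## References

E. Agustsson and L. Theis. Universally quantized neural compression. *NeurIPS*, 2020.

Anonymous. HybridQuant: Calibration-free entropy-coded $E_8$ lattice quantization of the KV cache. Under review at ICLR, 2027.

Y. Domb, H. Sackstein and T. Solberg. HyperQuant. arXiv:2606.23406, 2026.

M. Hegazy and C. T. Li. Randomized quantization with exact error distribution. *IEEE Information Theory Workshop*, 2022.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 64, 2018.

S. Massar, D. Bacon, N. Cerf and R. Cleve. Classical simulation of quantum entanglement without local hidden variables. *Phys. Rev. A*, 63, 2001.

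C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

Y. Song, T. Zhu, K. Peng, Y. Gao and H. Yang. ZenAttention. arXiv:2611.35314, 2026.

L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 18, 1989.

T. Tuncer, F. Becker and T. Pfeil. Quantized keys steal attention. arXiv:2605.26266, 2026.

G. N. Watson. *A Treatise on the Theory of Bessel Functions*. Cambridge, 2nd edition, 1944.

R. Zamir and M. Feder. On universal quantization by randomized uniform/lattice quantizers. *IEEE Trans. Inf. Theory*, 38, 1992.

A. Zandieh, M. Daliri and I. Han. QJL. *AAAI*, 2025.

A. Zandieh, M. Daliri, M. Hadian and V. Mirrokni. TurboQuant. *ICLR*, 2026.

## A Variable length: proof of Theorem 4.1

For a random variable, $\|\cdot\|_p$ is its $L^p$ norm. Logarithms without a subscript are natural.

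### A.1 Zero bias

Suppose $|\operatorname{Im}z_t|\le\pi/4$ for all $t$. Then every $e^{z_t}$, and their sum, lies in the sector $|\arg|\le\pi/4$. Each softmax coordinate therefore has nonnegative real part, so (2) is a probability vector. Moreover
$$\Big|\sum_te^{z_t}\Big|\ge2^{-1/2}\sum_t|e^{z_t}|.\tag{3}$$
Thus softmax is holomorphic and bounded on this product of strips.

Put $\zeta_t=z_t-\ell_t$. These variables are independent. Each has the law of $(\|q\|/L)(B'_S+iB_S)$, where $B'$ is a Brownian motion independent of $B$. Indeed, given $B$, the variable $B'_S$ is $N(0,S)$.

A bounded holomorphic function of stopped planar Brownian motion is a bounded martingale. So averaging $\mathrm{softmax}(\ell+\zeta)$ over one $\zeta_t$ has the same effect as setting $\zeta_t=0$. Doing this for each $t$ proves (a).

### A.2 Error

Let $X_t=e^{\zeta_t}-1$. The maximal modulus of planar Brownian motion on $[0,\tau^2]$ is $\tau$ times a variable with Gaussian tails. Optional stopping and Taylor's formula give
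$$\mathbb EX_t=0,\qquad\|X_t\|_6\le C\tau,\qquad\|\operatorname{Re}X_t\|_2\le\tau+C\tau^2.$$
Set $Y=\sum_ta_tX_t(v_t-\bar v)$ and $D=1+\sum_ta_tX_t$. The output error is
$$\operatorname{Re}(Y/D)=\operatorname{Re}Y-\operatorname{Re}\big(Y(D-1)/D\big).$$

By independence, $\|\operatorname{Re}Y\|_2\le(\tau+C\tau^2)\Sigma$. The Marcinkiewicz–Zygmund inequality gives $\|Y\|_6\le C\tau\Sigma$ and $\|D-1\|_6\le C\tau$.

By (3) and Jensen's inequality, $|D|\ge2^{-1/2}\exp(\sum_ta_t\operatorname{Re}\zeta_t)$. Given the $S_t$, the exponent is a centered Gaussian of variance at most $\tau^2$, so $\|1/D\|_6\le C$. Hölder's inequality now bounds the second term by $C\tau^2\Sigma$ in $L^2$. This proves (b).

### A.3 Rate

Condition on $(S,\eta)$ and put $v=S/L^2$. Let $P=N(k,vI)$ and $Q=N(0,(v+1/d)I)$. Since $\|k\|\le1$,
$$\mathrm{KL}(P\|Q)\le\tfrac d2\log_2(1+\beta^2/S)\le\tfrac d2\log_2(1+\beta^2/\tau^2)+\tfrac d2\log_2(\tau^2/S)$$
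in bits. For $x\le\tau^2$ the maximal inequality gives $\mathbb P(S<x)\le2e^{-\pi^2/(32x)}$. Hence
$$\tfrac12\mathbb E\log(\tau^2/S)\le\int_0^{\tau^2}e^{-\pi^2/(32x)}\frac{dx}x\le\frac{32\tau^2}{\pi^2}e^{-\pi^2/(32\tau^2)}.$$
It follows that $\frac12\mathbb E\log_2(1+\beta^2/S)\le b_0$.

*Vector encoder.* We use the Poisson functional representation (Li & El Gamal, 2018, proof of Theorem 1). From a shared random sequence whose law depends only on $Q$, it selects an index $J$ whose point has law $P$, with $\mathbb E\log_2J\le\mathrm{KL}(P\|Q)+2$. Encode $J$ with the Elias delta code and apply Jensen's inequality.

*Scalar encoder.* Let $\Delta_1,\dots,\Delta_d$ be the steps. Use a Shannon code on the dithered grid, with probabilities proportional to the density of $Q$. The normalizing sum has mean $\prod_i\Delta_i^{-1}$ over the dither. By Jensen's inequality the expected length is at most
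$$1+\tfrac d2\log_2\big(2\pi e(v+1/d)\big)-\sum_i\mathbb E\log_2\Delta_i.$$
Since $\frac12\log_2(2\pi e)-\mathbb E\log_2(2\chi)<0.53$, this proves (c).

### A.4 Converse

Let $k_1=K$ be uniform in the unit ball, with scalar value $1$. Let all other keys and values be $0$. Then $\bar v=a_1$ and $\Sigma^2\le a_1^2T/(T-1)$.

Take $q=Le_i$ and put $X=LK_i$, so that $\mathbb EX^2\le\beta^2$ and $a_1=e^X/(e^X+T-1)$. For large $T$, the variable $U=(T-1)\hat a_1e^{-X}$ satisfies $\|U-1\|_2\le\tau':=\tau+\tau^2$. Thus $p=\mathbb P(U<1/2)\le4\tau'^2$.

Let $\mathcal F$ consist of all words and seeds. On $\{U\ge1/2\}$, the variable $X$ equals $-\log U$ up to an $\mathcal F$-measurable shift, and $|\log U|\le2|U-1|$. Condition on whether this event occurs, and apply the Gaussian maximum-entropy bound to $U$ or to $X$ accordingly. With $H$ the binary entropy,
$$h(X\mid\mathcal F)\le H(p)+\frac p2\log\frac{2\pi e\beta^2}p+\frac{1-p}2\log\frac{2\pi e\tau'^2}{1-p}+2\tau'\le\tfrac12\log(2\pi e\tau^2)+O_\beta(\tau).$$
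Finally,
$$bd\log2\ge I(K;\mathcal F)\ge h(K)-\sum_ih(K_i\mid\mathcal F),$$
and $h(K)=\frac d2\log(2\pi e/d)-O(\log 2d)$. This proves (d). ∎

## B Fixed length: lower bounds

### B.1 A partition sees few spherical harmonics

Let $K_1,K_2,u$ be independent and uniform on the unit sphere. Take keys $K_1,K_2$ and query $Lu$, and put $X_t=\langle u,K_t\rangle$. For polynomials $\psi_1,\psi_2$, define
$$I=\mathbb E\big[\sigma(L(X_1-X_2))\,\psi_1(X_1)\psi_2(X_2)\big].$$
We evaluate it with the classical integral
$$\sigma(x)=\frac12+\int_0^\infty\frac{\sin\omega x}{\sinh\pi\omega}\,d\omega.\tag{4}$$

For a fixed seed, let $\Pi_t$ be conditional expectation given the word of $K_t$. It is an orthogonal projection of rank at most $M=2^{bd}$ on $L^2$ of the sphere. Let $\alpha_t(\psi)$ be the mean of $\|\Pi_t\psi(\langle u,\cdot\rangle)\|_2^2$ over $u$ and the seed.

**Lemma B.1.**
$$|I|\le\mathrm{bias}\cdot\|\psi_1\|_2\|\psi_2\|_2+(1+\mathrm{err})\sqrt{\alpha_1(\psi_1)\alpha_2(\psi_2)}.$$
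*For dependent seeds this holds with $\|\psi_2\|_2^2$ in place of $\alpha_2(\psi_2)$.*

*Proof.* Replacing $a_1=\sigma(L(X_1-X_2))$ by $\hat a_1$ changes $I$ by at most the first term. Given $u$ and the seeds, $\hat a_1$ depends only on the two words, so each $\psi_t$ may be replaced by its projection. For fixed $u$, apply Cauchy–Schwarz, using $\|\hat a_1\|_2\le1+\mathrm{err}$ and the independence of the seeds. Then apply Cauchy–Schwarz in $u$. For dependent seeds, use that $\Pi_2$ is a contraction. ∎

Let $Y_1,\dots,Y_{N_j}$ be an orthonormal basis of the spherical harmonics of degree $j$. Let $P_j$ be the Gegenbauer polynomial with $P_j(1)=1$. The addition formula $P_j(\langle u,k\rangle)=N_j^{-1}\sum_iY_i(u)Y_i(k)$ gives $\|P_j\|_2^2=1/N_j$ and
$$\alpha_t(P_j)=N_j^{-1}\,\mathbb EP_j(\langle K,K'\rangle)=N_j^{-2}\sum_i\mathbb E\|\Pi_tY_i\|_2^2\le M/N_j^2.\tag{5}$$
Here $K,K'$ are conditionally independent copies of the key, given its word and seed.

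### B.2 The lower bound in Theorem 4.2

**Lemma B.2.** *For fixed $b$, as $d\to\infty$, $|\langle K,K'\rangle|\le1-4^{-b}+o(1)$ in probability.*

*Proof.* Put $r^2=1-4^{-b}$, and take conditionally independent copies $K^0,\dots,K^n$. Given the word and seed, $K^0$ is uniform on a cell. The reciprocal of the cell's measure has mean at most $M$. Hence, for a unit vector $y$ determined by $K^1,\dots,K^n$ and any $x\in(r,1)$,
$$\mathbb P(|\langle y,K^0\rangle|>x)\le2M(1-x^2)^{(d-1)/2}\to0.$$

Pass to a subsequence along which the law of $|\langle K,K'\rangle|$ converges, and let $x_*$ be the top of the limiting support. Fix $x<x_*$. By Jensen's inequality, the event that $|\langle K^0,K^i\rangle|>x$ for all $1\le i\le n$ has probability bounded below.

Each of the $2^n$ averages $\frac1n\sum_{i\ge1}\pm K^i$ has squared norm at most $x_*+1/n+o(1)$ in probability. On the event above, one of them has inner product greater than $x$ with $K^0$. So $x\le r\sqrt{x_*+1/n}$. Letting $x\uparrow x_*$ and $n\to\infty$ gives $x_*\le r^2$. ∎

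Fix $j\ge1$ and take $\psi_1=\sqrt{N_j}P_j$ and $\psi_2=\sqrt{N_{j-1}}P_{j-1}$. As $d\to\infty$, $P_j(x)\to x^j$ uniformly on $[-1,1]$. By (5) and Lemma B.2,
$$\limsup_d\sqrt{\alpha_1(\psi_1)\alpha_2(\psi_2)}\le(1-4^{-b})^{j-1/2}.$$

Also, $\sqrt d\,X_t$ converges with all moments to a standard normal $Z$, and $\sqrt{N_j}P_j(x/\sqrt d)$ converges to the orthonormal Hermite polynomial $h_j(x)$. Since $\mathbb Eh_j(Z)e^{ixZ}=(ix)^je^{-x^2/2}/\sqrt{j!}$, formula (4) gives
$$I\to\frac1{\beta\sqrt j}\int_0^\infty\frac{x^{2j-1}e^{-x^2}}{(j-1)!\,\sinh(\pi x/\beta)}\,dx\ \ge\ \frac{e^{-\pi\sqrt j/\beta}}{\beta\sqrt j}.$$
The inequality uses $1/\sinh y\ge2e^{-y}$ and Jensen's inequality for the density $2x^{2j-1}e^{-x^2}/(j-1)!$, whose second moment is $j$.

Lemma B.1 now yields
$$\liminf_d\gamma_d(b)\ge\frac{e^{-\pi\sqrt j/\beta}}{\beta\sqrt j}-2(1-4^{-b})^{j-1/2}.$$
This is positive for large $j$. The same is true for dependent seeds, where the last exponent is $j/2$.

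Take $j=\lceil((1+\epsilon)\pi4^b/\beta)^2\rceil$. As $b\to\infty$, the first term is $\exp(-(1+\epsilon+o(1))\pi^24^b/\beta^2)$. The second has $(1+\epsilon)^2$ in place of $1+\epsilon$ and is negligible. Let $\epsilon\downarrow0$. ∎

### B.3 Proof of Theorem 4.3(a)

Put $\nu=d/2-1$ and $\mu=j+\nu$. Gegenbauer's integral (Watson, 1944, §3.32) states that
$$\mathbb EP_j(X_1)e^{ixX_1}=i^j\phi_j(x),\qquad\phi_j(x)=\Gamma(\nu+1)(2/x)^\nu J_\mu(x).$$
Take $\psi_1=P_j$ and $\psi_2=P_{j-1}-P_{j+1}$. By (4) and the recurrence $J_{\mu-1}+J_{\mu+1}=(2\mu/x)J_\mu$,
$$I=\frac1L\int_0^\infty\frac{2\mu}x\,\frac{\phi_j(x)^2}{\sinh(\pi x/L)}\,dx.$$
The integrand is nonnegative, so we may restrict it to $[\mu,\mu+\frac12]$. The function $J_\mu$ increases on $[0,\sqrt{\mu(\mu+2)}]$, and $\mu^{1/3}J_\mu(\mu)$ has a positive limit (Watson, 1944, §§15.3, 8.2).

Choose $j=\lceil dL/\pi\rceil$ and put $\mathcal N=(ej/d)^d$. Then $\mu=(1+o(1))j$, and fixed powers of $d$ and $L$ are $e^{o(d)}$. Stirling's formula gives
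$$I\ge e^{-\pi j/L-o(d)}/\mathcal N,\qquad N_{j-1}\ge\frac{j^{d-2}}{(d-2)!}=\mathcal Ne^{-o(d)}.$$
By Lemma B.1 and (5), $I\le2(1+\mathrm{err})M/N_{j-1}^2$. Therefore
$$1+\mathrm{err}\ge\frac{\mathcal Ne^{-\pi j/L-o(d)}}M=\Big(\frac L{\pi2^b}\Big)^de^{-o(d)}.$$

For dependent seeds, use $\|\psi_2\|_2^2\le2/N_{j-1}$ and $j=\lceil dL/(2\pi)\rceil$. This gives $(1+\mathrm{err})^2\ge(L/(2\pi2^b))^de^{-o(d)}$. ∎

## C Fixed length: matching constructions

### C.1 Softmax as a product over tokens

Let $g(x)=\exp(-e^x)$. For functions $G_1,\dots,G_T$, define
$$F_t(G)=-\int_{\mathbb R}G_t'(y)\prod_{r\ne t}G_r(y)\,dy.$$
If $G_t=g(\cdot+\ell_t)$ for all $t$, then $F_t(G)=a_t$. Call a random function $G_t$ *$\epsilon$-accurate* if the difference $G_t(y)-g(y+\ell_t)$ and its derivative both have $L^2$ norm at most $\epsilon e^{-|y+\ell_t|}$, for every $y$.

**Lemma C.1 (No dependence on $T$).** *Let the $G_t$ be independent and $\epsilon$-accurate, with $\epsilon\le1/6$. Then $\mathbb EF_t(G)=F_t(\mathbb EG)$ and $\sum_t\|F_t(G)-a_t\|_2\le C\epsilon$. If the products are expanded in the differences, the terms with at least two differences contribute at most $C\epsilon^2$.*

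*Proof.* For $x>0$,
$$e^{-x}+\tfrac16\min(x,1/x)\le\frac1{1+x/2},\qquad xe^{-x}+\tfrac16\min(x,1/x)\le\frac{Cx}{(1+x/2)^2}.$$
The first bound follows from $e^{-x}\le1/(1+x)$.

Put $x_t=e^{y+\ell_t}$. The $L^2$ norms of independent factors multiply. So the terms of the integrand of $F_t$ with at least $n$ differences have total norm at most
$$C(6\epsilon)^n\,\frac{x_t/2}{1+x_t/2}\prod_r\frac1{1+x_r/2}.$$
The sum over $t$ is $-C(6\epsilon)^n\frac d{dy}\prod_r(1+x_r/2)^{-1}$, whose integral is $C(6\epsilon)^n$. Take $n=1,2$ for the two bounds. The case $n=0$ justifies Fubini's theorem. ∎

### C.2 Filters

A *filter* is an entire function $m$, real on $\mathbb R$, with $m(0)=1$ and
$$|m(s)|\le A(1+|s|)^3e^{\theta|s|/2}\quad\text{for }|\operatorname{Re}s|\le3/2,\tag{6}$$
for some $A$ and some $\theta<\pi$. Since $|\Gamma(s)|$ decays like $e^{-\pi|s|/2}$ on vertical lines, up to a power of $|s|$, we can define
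$$g_m(x)=\frac1{2\pi i}\int_{\operatorname{Re}s=1}\Gamma(s)m(s)e^{-sx}ds,$$
$$\Delta(m)=|m(-1)-1|+\int_{\operatorname{Re}s\in\{-3/2,\,1\}}(1+|s|)\,|\Gamma(s)|\,|m(s)-1|\,|ds|.$$
Mellin inversion gives $g_1=g$. Moreover
$$|g_m(x)-g(x)|+|g_m'(x)-g'(x)|\le C\Delta(m)e^{-|x|}.\tag{7}$$
For $x\ge0$ this is immediate. For $x<0$, move the contour to $\operatorname{Re}s=-3/2$. The only pole of $\Gamma(s)(m(s)-1)$ that is crossed is $s=-1$.

By dominated convergence, $\Delta(m)\to0$ whenever $m\to1$ locally uniformly with $A$ and $\theta$ fixed.

### C.3 The encoder

Let $\Phi_n$ be the moment generating function of the density proportional to $(1-x^2)^n$ on $[-1,1]$:
$$\Phi_n(z)=\sum_{j\ge0}\frac{(z^2/4)^j}{j!\,(n+3/2)_j},\qquad|\Phi_n(z)|\le\exp\frac{(\operatorname{Re}z)^2}{4n+6}.\tag{8}$$
Fix $\rho>0$ and $n\in\{\lceil d/2\rceil,\lceil d/2\rceil+1\}$. Let $f$ be the density proportional to $(1-\|e\|^2/\rho^2)^{n-(d-1)/2}$ on the ball $\mathcal B_\rho$. The exponent lies in $[\frac12,2]$, so $f\le d^2/\mathrm{vol}(\mathcal B_\rho)$ for $d\ge2$.

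Let $M=\lfloor2^{bd}\rfloor$. The seed supplies $M-1$ independent uniform points of $\mathcal B_{1+\rho}$, and coins for rejection sampling. The encoder accepts a point $y$ with probability $f(y-k)\,\mathrm{vol}(\mathcal B_\rho)/d^2$. It stores the index of the first accepted point $\hat k$, or a failure symbol. The failure probability is
$$p=\big(1-d^{-2}(1+1/\rho)^{-d}\big)^{M-1},$$
which depends on neither $k$ nor $n$.

Given success, $\hat k-k$ has density $f$. The logit error $\xi=\langle q,\hat k-k\rangle$ then has $\mathbb Ee^{-s\xi}=\Phi_n(\rho\|q\|s)$. By (8), it is sub-Gaussian with parameter $\varsigma=\rho\|q\|/\sqrt d$.

Given a filter $m$, the decoder forms
$$G(y)=g(y)+\frac{\mathbf 1[\text{success}]}{1-p}\big(g_m(y+\langle q,\hat k\rangle)-g(y)\big)$$
at each position, and outputs $\hat a_t=F_t(G)$. By Fubini's theorem,
$$\mathbb EG=g_{\bar m}(\cdot+\ell),\qquad\bar m(s)=m(s)\,\Phi_n(\rho\|q\|s).\tag{9}$$

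Since $|g'(x)|+|g''(x)|\le Ce^{-|x|}$, shifting $x$ by $\xi$ changes $g(x)$ and $g'(x)$ by at most $C(e^{|\xi|}-1)e^{-|x|}$. Apply this at $x=y+\ell$, with the shifts $\xi$ and $-\ell$, and use (7). For $\varsigma\le1$ and $p\le1/2$, it follows that $G$ is $\epsilon$-accurate with
$$\epsilon=C\big(\Delta(m)+\varsigma+\sqrt p\,e^L\big).\tag{10}$$
In both applications below, $2^b/(1+1/\rho)$ exceeds a constant greater than $1$. Hence $p$ is doubly exponentially small in $d$, and $\sqrt p\,e^L\to0$.

### C.4 Proof of Theorem 4.3(b)

The function $\Phi_n$ has zeros, so we cannot divide by it. We mix two noise laws instead. Define
$$A_n(z)=\frac1{(2n)!}\int_z^{+\infty}e^{-w}(w^2-z^2)^n\,dw.$$

**Lemma C.2.** *We have $A_n(0)=1$, and $A_n\to1$ locally uniformly. For all complex $z$,*
$$\Phi_nA_{n+1}+\frac{z^2}{(2n+1)(2n+3)}\Phi_{n+1}A_n=1,\tag{11}$$
$$|A_n(z)|\le(1+\pi|z|)\,e^{|z|/2+2|\operatorname{Re}z|}.\tag{12}$$

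*Proof.* Substituting $w=z+x$ shows that $e^zA_n(z)$ is a polynomial. Its $j$th coefficient is $\binom nj2^j(2n-j)!/(2n)!$, which is at most $1/j!$ and tends to $1/j!$. This proves the first two claims.

With $\lambda=n+\frac12$, the standard integrals for the modified Bessel functions give
$$\Phi_n(z)=\Gamma(\lambda+1)(2/z)^\lambda I_\lambda(z),\qquad A_n(z)=\frac{z^\lambda K_\lambda(z)}{2^{\lambda-1}\Gamma(\lambda)}.$$
So (11) is the Wronskian identity $I_\lambda K_{\lambda+1}+I_{\lambda+1}K_\lambda=1/z$ (Watson, 1944, §3.71).

For (12), assume by symmetry that $\operatorname{Im}z\ge0$. Integrate along the circular arc from $z$ to $|z|$, and then along the real axis. On the arc, $w=ze^{-i\psi}$ with $0\le\psi\le\pi$, so
$$|w^2-z^2|=2|z|^2\sin\psi,\qquad\operatorname{Re}w\ge|z|\sin\psi-2|\operatorname{Re}z|.$$
Now use $y^{2n}/(2n)!\le e^y$ and $\sqrt{2x}-x\le\frac12$. The arc contributes at most $\pi|z|e^{|z|/2+2|\operatorname{Re}z|}$. On the real ray, $|w^2-z^2|\le(w+|z|/2)^2$, so the ray contributes at most $e^{|z|/2}$. ∎

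Fix $\theta\in(2^{-\delta}\pi,\pi)$. Put $\rho=\theta/L$, $n=\lceil d/2\rceil$ and $z=\rho\|q\|s$. At each position, a fair coin in the seed selects one of two options:

- noise index $n$, with filter $2A_{n+1}(z)-\Phi_{n+1}(z)$;
- noise index $n+1$, with filter $\Phi_n(z)+\dfrac{2z^2A_n(z)}{(2n+1)(2n+3)}$.

By (11), the two resulting functions $\bar m$ average to $1$. So (9) gives $\mathbb EG=g(\cdot+\ell)$.

Since $|z|\le\theta|s|$, bounds (8) and (12) give (6) uniformly in $d$ and $q$. Both filters tend to $1$ locally uniformly, and $\varsigma\le\pi/\sqrt d$. Thus $\epsilon\to0$ in (10). Lemma C.1 gives zero bias and $\mathrm{err}\to0$. ∎

### C.5 The upper bound in Theorem 4.2

Fix $\theta<\pi$. Put $\rho=1/(2^b-2)$, $\tau=\beta\rho$ and $\Omega=\theta/\tau^2$, so that $\varsigma\le\tau$. Use the noise index $n=\lceil d/2\rceil$. Throughout, $o(1)$ refers to $d\to\infty$ followed by $b\to\infty$.

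We invert the noise only up to frequency $\Omega$. Let $\kappa(s)$ be proportional to $\int_{-\Omega}^\Omega e^{(s-iy)^2}dy$, with $\kappa(0)=1$. For $|\operatorname{Re}s|\le3/2$ and $\omega=|\operatorname{Im}s|$,
$$|\kappa(s)|\le Ce^{-(\omega-\Omega)_+^2},\qquad|\kappa(s)-1|\le Ce^{-(\Omega-\omega)_+^2}.\tag{13}$$
Take $m(s)=e^{-\varsigma^2s^2/2}\kappa(s)$. For $\tau\le1$ we have $\tau^2\omega^2/2-(\omega-\Omega)_+^2\le\theta\omega/2+C$, so (6) holds uniformly. Also $m\to1$ locally uniformly as $b\to\infty$. By (10) and Lemma C.1, $\mathrm{err}=o(1)$.

As $d\to\infty$, (8) shows that $\bar m\to\kappa$ locally uniformly and boundedly on the strip, uniformly in $q$. Hence (13) gives $\Delta(\bar m)\le e^{-(\pi/2-o(1))\Omega}$.

Expand $\mathbb E\hat a_t=F_t(\mathbb EG)$ in the difference $\varphi=g_{\bar m}-g$. By (7) and Lemma C.1, the terms with at least two factors $\varphi$ contribute at most $e^{-(\pi-o(1))\Omega}$ to the bias.

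It remains to bound the terms with one factor $\varphi$, say at position $r$. They vanish if $T=1$. Otherwise let $e^c=\sum_{t\ne r}e^{\ell_t}$, so that $\prod_{t\ne r}g(y+\ell_t)=g(y+c)$. The term is $e^{\ell_t-c}R$ in $F_t$ for $t\ne r$, and $-R$ in $F_r$, where
$$R=-\int\varphi(y+\ell_r)g'(y+c)\,dy=\frac1{2\pi i}\int_{\operatorname{Re}s=1/2}\frac\pi{\sin\pi s}\,(\bar m(s)-1)\,e^{-s(\ell_r-c)}\,ds.$$
Here we used $-\int e^{-sy}g'(y)\,dy=\Gamma(1-s)$ and the reflection formula.

If $\ell_r<c$, move the contour to $\operatorname{Re}s=-3/2$, crossing only the pole at $-1$. In either case (13) gives
$$|R|\le e^{-(\pi-o(1))\Omega}\min(1,e^{\ell_r-c})\le2a_re^{-(\pi-o(1))\Omega}.$$
Summing over $r$ shows that the bias is at most
$$e^{-(\pi-o(1))\Omega}=\exp\big(-(\pi\theta-o(1))4^b/\beta^2\big).$$
Let $\theta\uparrow\pi$. ∎

## D The whole network: proof of Theorem 4.4

**An error uniform on a disk.** Fix $\delta>0$. For each cache entry, the seed supplies the imaginary part $y$ of a uniform point of the disk $|z|\le\delta$. Round the entry with subtractive dither and step $2\sqrt{\delta^2-y^2}$, and let the decoder add $iy$. Given $y$, the real error is uniform on the chord at height $y$. So the complex error is uniform on the disk.

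All exact activations lie in a bounded set that depends only on the model. This follows by induction over the layers, since attention takes convex combinations and rotary embeddings preserve norms. An entry therefore costs $\log_2(1/\delta)+O(1)$ bits in expectation.

**A complex neighborhood independent of length.** Fix any continuation of the prefix, and run the network on it with the perturbed cache. We claim that, for $\delta$ below a model constant, every activation is holomorphic in the perturbation and moves by $O(\delta)$, uniformly in the number of positions.

We use induction over the layers. A real-analytic map extends holomorphically, with bounded derivative, to a complex neighborhood of a closed ball. Logits are bilinear, so they move by $O(\delta)$. Each exponentiated logit is then multiplied by $1+O(\delta)$, and so is their sum. Hence each attention weight is multiplied by $1+O(\delta)$, and the output moves by $O(\delta)$. This proves the claim.

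In the same way, each next-token probability is multiplied by $1+O(\delta)$. These complex probabilities still sum to one.

**Sampling.** For $n\le N$, let $P(w_1,\dots,w_n)$ be the product of the complex next-token probabilities along a continuation of the prompt. Its argument is $O(N\delta)$. Take $\delta=c/N$ for a small model constant $c$, so that $\operatorname{Re}P>0$.

Draw $w_n$ with probability $\operatorname{Re}P(w_1,\dots,w_n)/\operatorname{Re}P(w_1,\dots,w_{n-1})$. These numbers are positive and sum to one. Given the seeds, the sequence $w$ has probability $\operatorname{Re}P(w)$. By the mean value property on each disk, $\mathbb EP(w)$ is the full-precision probability of $w$. ∎
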